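# Continuation without a Concavity Bound for Compressed Sensing and Low Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concave penalty is often minimized by splitting off an $\ell_1$ or nuclear norm, linearizing the remainder, and decreasing the regularization parameter geometrically. Existing guarantees for this procedure bound the concavity. We show that a bound on the duration $L$ of the schedule can take its place. If the restricted isometry constant of order $O(Lk)$ is at most $1/4$, the unit-step method with continuation ratio at least $1/2$ stably recovers every $k$-sparse vector or rank-$k$ matrix. This holds for every nondecreasing concave penalty with finite slope at the origin. For vectors we prove the same for the alternating direction method of Cui and Fan with penalty $\alpha|t|/(1+\alpha|t|)$, for every $\alpha$, assuming one sweep per stage, $L\ge 20$ and a large enough penalty parameter. The dependence on $L$ cannot be removed. For large $k$, $L\ge k^2$ and $\alpha\ge k^8$, we construct finely tuned matrices with any prescribed positive bound on the restricted isometry constant at an order proportional to $k\log^2k$. On these matrices the slow schedule converges to a spurious strict local minimizer, while a fast schedule recovers the signal.

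**Keywords:** Compressed sensing, low rank matrix recovery, concave regularization, continuation, alternating direction method.

## 1. Introduction

In compressed sensing (CS) one observes

$$\mathbf y=A\mathbf x_0+\mathbf e,\qquad \|\mathbf e\|\le\nu,\tag{1.1}$$

where $A\in\mathbb R^{n\times p}$ and $\mathbf x_0$ has at most $k$ nonzero entries. In low rank recovery one observes

$$\mathbf b=\mathcal AX_0+\mathbf e,\qquad \|\mathbf e\|\le\nu,\tag{1.2}$$

where $\mathcal A$ is linear and $X_0\in\mathbb R^{n_1\times n_2}$ has rank at most $k$. Cui and Fan [4] treat both problems with the potential function (PF) $\varphi(t)=\alpha|t|/(1+\alpha|t|)$. Their model for exact vector data is

$$\min\{\Phi(\mathbf x):A\mathbf x=\mathbf y\},\qquad \Phi(\mathbf x)=\sum_i\varphi(x_i).\tag{1.3}$$

The recovery theorems of [4] concern the global minimizer, and their hypotheses do not involve $\alpha$. The algorithm of [4] is local. It splits $\alpha|t|$ from $\varphi$, linearizes the concave remainder inside an alternating direction method (ADMM), and lowers the regularization parameter $\lambda$ with warm starts. Cui and Fan suggest that doing little work per iteration keeps it from settling early in a local minimizer. This leads to two questions. *Does the algorithm itself have a guarantee independent of $\alpha$? Can it be harmful to follow the path more slowly?*

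For the $\ell_1$ norm, continuation was analysed under a restricted isometry property (RIP) by Xiao and Zhang [17]. The closest nonconvex result is that of Wang, Liu and Zhang [16], who use the same splitting with proximal gradient steps. They require the negative curvature of the penalty to be smaller than a restricted eigenvalue of $A^TA$. Such conditions also appear for coordinate descent [19], for matrices [7], and in the theory of stationary points [14]. Chen and Gu [3] bound the concavity by a multiple of the reciprocal of the initial error. For the PF, the negative curvature reaches $2\lambda\alpha^2$ and the path starts at $\lambda\alpha\ge\|A^T\mathbf y\|_\infty$. A curvature condition therefore forces $\alpha\|A^T\mathbf y\|_\infty=O(1)$, which excludes the regime in which $\Phi$ approximates the $\ell_0$ norm.

Continuation has also been analysed with exact nonconvex thresholding maps [8, 9, 10]. In the linearized scheme, by contrast, an entry that has become nonzero may be almost unpenalized from then on, so wrong entries accumulate. Orthogonal matching pursuit has the same difficulty, and we borrow from Zhang [18] the idea of summing over the scales of the signal. Other related work studies the control of nonconvexity in message passing through state evolution [15], or proves convergence of nonconvex ADMM to stationary points without identifying the limit [13].

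This paper makes three contributions.

1. For vectors, the ADMM of [4], with one sweep per stage and an explicit large penalty parameter, recovers $\mathbf x_0$ for every $\alpha$. The RIP order is $O(Lk)$, where $L\ge20$ is the duration of the schedule (Theorem 3.1).
2. For vectors and matrices, the unit-step linearized method with continuation ratio at least $1/2$ has the same guarantee for all nondecreasing concave penalties with finite slope at zero (Theorem 3.2).
3. No RIP condition of order $O(k)$ with a fixed constant covers all durations, for the linearized method or for the ADMM with a large penalty parameter (Theorem 4.1).

Sect. 2 describes the algorithms and their basic estimates. Sect. 3 proves the guarantees, Sect. 4 constructs the counterexample, and Sect. 5 concludes. No theorem of [4] is used.

**Notions and Preliminaries.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line. An odd scalar function acts on a matrix through its singular values, and $\mathcal D_t$ is soft thresholding at level $t$. The number of singular values of $Z$ larger than $t$ is $\#_t(Z)$. Weyl's inequality gives

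$$\#_{t+t'}(Z+Z')\le\#_t(Z)+\#_{t'}(Z').\tag{1.4}$$

We regard (1.1) as (1.2) on the space of diagonal matrices. Rank then means support size, and the spectral norm of a vector is its $\ell_\infty$ norm. All arguments for matrices below remain within this space when applied to vectors.

**Definition 1.1.** The restricted isometry constant $\delta_K$ is the least $\delta$ such that $\big|\|\mathcal AZ\|^2-\|Z\|^2\big|\le\delta\|Z\|^2$ whenever $\operatorname{rank}Z\le K$.

Suppose that $K\ge k$, $\delta_{4K}\le1/4$ and $\operatorname{rank}W\le K$. Put $G=\mathcal A^*(\mathbf b-\mathcal AW)$ and $R=G+W-X_0$. By polarization, every $Z$ of rank at most $2K$ and norm one satisfies

$$|\langle Z,R\rangle|\le\tfrac14\|W-X_0\|+\tfrac98\nu,\qquad|\langle Z,G\rangle|\le2(\|W-X_0\|+\nu).\tag{1.5}$$

## 2. Algorithm and Convergence Analysis

### 2.1. Continuation for Linearized Concave Penalties

A *weight* is a nonincreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=1$. We associate with it

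$$g(t)=\operatorname{sign}(t)\,(1-\omega(|t|)).$$

A nondecreasing concave function of $|t|$ with slope $\tau$ at zero has right derivative $\tau\omega$ on $[0,\infty)$, for some weight $\omega$. It equals $\tau|t|$ minus a convex function with subgradient $\tau g$. For $\lambda\varphi$ we have $\tau=\lambda\alpha$ and $\omega(t)=(1+\alpha t)^{-2}$, and $g$ is $2\alpha$-Lipschitz.

Fix a step $\eta\in(0,1]$ and a number $N$ of iterations per stage. Throughout, the thresholds are positive and satisfy

$$\tau_s=\tau_0\beta^{\lfloor s/N\rfloor},\qquad1-\frac\eta2\le\beta<1,\qquad\tau_0\ge\max\{\|\mathcal A^*\mathbf b\|_{op},\nu\}.\tag{2.1}$$

The *duration* of the schedule is $L=\eta N/(1-\beta)$. If an iteration takes time $\eta$, the threshold halves in time proportional to $L$. Summing geometric series gives

$$\eta\sum_{u\le s}(\tau_s/\tau_u)^2\le L,\qquad\eta\sum_{u\ge0}(\tau_u/\tau_0)^2\le L.\tag{2.2}$$

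Let $s_\nu$ be the first index with $\sqrt k\,\tau_s<\nu$, so that $s_\nu=\infty$ for exact data. Then $\nu\le2\sqrt k\,\tau_s$ for $s\le s_\nu$.

The *linearized method* starts at $W^0=0$ and iterates

$$W^{s+1}=\mathcal D_{\eta\tau_s}\big(W^s+\eta[G^s+\tau_sg_s(W^s)+E^s]\big),\qquad G^s=\mathcal A^*(\mathbf b-\mathcal AW^s).\tag{2.3}$$

The weight $\omega_s$ may change with $s$, as it does for SCAD, MCP and capped $\ell_1$. When the errors $E^s$ vanish, this is the proximal difference-of-convex step [6, 16]. For vectors we write $\mathbf w^s$. If $w_j^s\ge0$ and $G_j^s+E_j^s\ge-\tau_s$, then

$$w_j^{s+1}=\big(w_j^s+\eta[G_j^s+E_j^s-\tau_s\omega_s(w_j^s)]\big)_+.\tag{2.4}$$

The *ADMM* is the scheme displayed in [4, Sect. 2.1], with the PF and $\lambda_s=\tau_s/\alpha$. For vectors, with $\eta=1/\rho$, it is

$$\begin{aligned}\mathbf w^{s+1}&=\mathcal D_{\eta\tau_s}(\mathbf x^s+\eta\mathbf z^s),\\(A^TA+\rho I)\mathbf x^{s+1}&=A^T\mathbf y+\tau_sg(\mathbf x^s)+\rho\mathbf w^{s+1}-\mathbf z^s,\\\mathbf z^{s+1}&=\mathbf z^s-\rho(\mathbf w^{s+1}-\mathbf x^{s+1}).\end{aligned}\tag{2.5}$$

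We run it with $N=1$, carry the multiplier from stage to stage, and start from $\mathbf x^0=\mathbf w^0=0$, $\mathbf z^0=A^T\mathbf y$.

### 2.2. Convergence Analysis

The first proposition reduces the ADMM to (2.3). Put $\Lambda_s=(1+\|A\|_{op}^2)(1+\alpha\tau_s)$.

**Proposition 2.1.** *Let $\eta\Lambda_0\le c$. The vectors $\mathbf w^s$ of (2.5) satisfy (2.3) with errors that have the following property. If $\|\mathbf w^{u+1}-\mathbf w^u\|\le\eta V\tau_u$ for $u<s$ and $\|g(\mathbf w^u)\|\le V$ for $u\le s$, then $\|E^s\|\le C\eta\Lambda_sV\tau_s$.*

The proof is in Appendix (A). The second proposition controls the error while the rank stays small. Put

$$a_u=\frac{\|W^u-X_0\|+\nu}{\tau_u},\qquad\theta_u=\omega_u(64\tau_u).$$

**Proposition 2.2.** *Let $K\ge k$, $\delta_{4K}\le1/4$ and $s\le s_\nu$. Suppose that the iterates of (2.3) have $\operatorname{rank}W^u\le K$ for $u\le s$, and that $\|E^u\|\le\tau_u$ for $u<s$. Then $a_u\le C\sqrt k$ for $u\le s$, and for every $t\le s$,*

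$$\eta\sum_{u=t}^sa_u^2\le CkL+C\eta\sum_{u=t}^{s-1}\Big(k\theta_u^2+\frac{\|E^u\|^2}{\tau_u^2}\Big).\tag{2.6}$$

The proof is in Appendix (B). The term $CkL$ does not depend on the dynamic range of the signal.

## 3. Recovery Guarantees

It remains to bound the support or the rank. A large $\theta_u$ causes bias, but it also removes wrong components. A small $\theta_u$ lets wrong components survive, but then (2.6) limits how many can appear.

### 3.1. 1-D Case

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $\alpha>0$ be arbitrary, let $L=1/(\rho(1-\beta))\ge20$, and put $K=\lceil C_0Lk\rceil$. If $\delta_{4K}\le1/4$ and $\rho\ge C\sqrt K\Lambda_0$, then the ADMM (2.5) satisfies*

$$\|\mathbf w^s\|_0\le K,\qquad\|\mathbf w^s-\mathbf x_0\|\le C\sqrt k\,\tau_s\qquad(s\le s_\nu).$$

*In particular, $\mathbf w^s\to\mathbf x_0$ linearly when $\nu=0$.*

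PROOF. We prove by induction the support bound together with

$$\|E^u\|\le\frac{\tau_u}4\cdot\frac{1+\alpha\tau_u}{1+\alpha\tau_0}.\tag{3.1}$$

The error bound then follows from Proposition 2.2. Let $s<s_\nu$, and assume the support bound for $u\le s$ and (3.1) for $u<s$.

Put $\mathbf v^u=(\mathbf w^{u+1}-\mathbf w^u)/(\eta\tau_u)$. The optimality condition for soft thresholding reads

$$\mathbf v^u=(G^u+E^u)/\tau_u+g(\mathbf w^u)-\boldsymbol\zeta^u,\qquad\boldsymbol\zeta^u\in\partial\|\mathbf w^{u+1}\|_1.\tag{3.2}$$

For $u<s$ the vector $\mathbf v^u$ has at most $2K$ nonzero entries. So (1.5) and Proposition 2.2 give $\|\mathbf v^u\|\le C\sqrt K$. Proposition 2.1 with $V=C\sqrt K$ now gives (3.1) for $u=s$.

*Step 1: choice of a window.* Put $t=0$ if $\alpha\tau_s\ge1/32$, and $t=\max\{0,s-\lceil8/\eta\rceil\}$ otherwise. We claim that

$$\eta\sum_{u=t}^sa_u^2\le CkL,\qquad\eta\sum_{u=t}^{s-1}\|\mathbf v^u\|^2\le CK.\tag{3.3}$$

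If $\alpha\tau_s<1/32$, this follows from the pointwise bounds, because $\eta(s-t+1)\le10$.

If $\alpha\tau_s\ge1/32$, then $\theta_u\le\tau_s/\tau_u$ and $\|E^u\|/\tau_u\le9\tau_u/\tau_0$ for $u\le s$. So (2.2) and (2.6) give the first inequality. For the second, recall that $\Phi/\alpha$ is the $\ell_1$ norm minus a convex function with gradient $g$. Therefore

$$\Phi(\mathbf w^{u+1})-\Phi(\mathbf w^u)\le\alpha\eta\tau_u\langle\boldsymbol\zeta^u-g(\mathbf w^u),\mathbf v^u\rangle.$$

With (3.2) and (1.5), this yields

$$\eta\|\mathbf v^u\|^2\le\eta\Big(2a_u+\frac{\|E^u\|}{\tau_u}\Big)^2+\frac{2[\Phi(\mathbf w^u)-\Phi(\mathbf w^{u+1})]}{\alpha\tau_u}.$$

We have $\Phi(\mathbf w^0)=0$ and $0\le\Phi(\mathbf w^u)\le K$. Summation by parts bounds the sum of the last terms by $2K/(\alpha\tau_s)\le64K$. This proves (3.3).

*Step 2: few coordinates see a large gradient.* Put $\boldsymbol\gamma^u=G^u/\tau_u$. For any set $J$ of at most $K$ coordinates, the RIP gives

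$$\|\boldsymbol\gamma_J^u\|\le2a_u,\qquad\|\boldsymbol\gamma_J^{u+1}-\boldsymbol\gamma_J^u\|\le C\eta(a_u+\|\mathbf v^u\|).$$

Telescoping the squares and using Cauchy–Schwarz with (3.3), we get

$$\sum_{j\in J}\max_{t\le u\le s}(\gamma_j^u)^2\le\|\boldsymbol\gamma_J^t\|^2+\sum_{u=t}^{s-1}\|\boldsymbol\gamma_J^{u+1}+\boldsymbol\gamma_J^u\|\,\|\boldsymbol\gamma_J^{u+1}-\boldsymbol\gamma_J^u\|\le C\sqrt{kLK}.$$

Call $j$ *quiet* if $|\gamma_j^u|\le1/4$ throughout the window. The constants so far do not depend on $C_0$. For large $C_0$, at most $K/2$ coordinates are therefore not quiet.

*Step 3: small quiet coordinates vanish.* For a quiet $j$, (2.4), its mirror image and (3.1) give

$$|w_j^{u+1}|\le\big(|w_j^u|-\eta\tau_u[\omega(|w_j^u|)-\tfrac12]\big)_+\qquad(t\le u\le s).$$

If $t=0$, such a coordinate never leaves zero.

If $t>0$, then $\tau_t\le2\tau_s$ because $L\ge20$. Hence $\alpha\tau_t\le1/16$ and $\omega\ge3/4$ on $[0,\tau_t]$. A quiet coordinate with $|w_j^t|\le\tau_t$ thus loses at least $\eta\tau_t/8$ per step until it is zero, so $w_j^{s+1}=0$. At most $k+a_t^2\le K/2$ coordinates have $|w_j^t|>\tau_t$.

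In both cases $\|\mathbf w^{s+1}\|_0\le K$. ∎

### 3.2. 2-D Case

With unit steps the penalty can be arbitrary, and the convergence rate does not depend on it. The next theorem also covers vectors.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Run (2.3) with $\eta=1$, $E^s=0$, $\beta\in[1/2,1)$ and any sequence of weights. Put $L=N/(1-\beta)$ and $K=\lceil C_0Lk\rceil$. If $\delta_{4K}\le1/4$, then*

$$\operatorname{rank}W^s\le K,\qquad\|W^s-X_0\|\le C\sqrt k\,\tau_s\qquad(s\le s_\nu).$$

PROOF. Let $s<s_\nu$ and assume the rank bound up to $s$. For $u\le s$ put $R^u=G^u+W^u-X_0$. By (1.5), the $K$ largest singular values of $G^u$, and those of $R^u$, have Euclidean norm at most $2a_u\tau_u$. We apply (1.4) to (2.3) in two ways.

First, $W^u+\tau_ug_u(W^u)$ has the same rank as $W^u$. If $4a_u^2<K$, then

$$\operatorname{rank}W^{u+1}\le\operatorname{rank}W^u+\#_{\tau_u}(G^u)\le\operatorname{rank}W^u+4a_u^2.\tag{3.4}$$

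Second, the matrix being thresholded equals $X_0+R^u+\tau_ug_u(W^u)$. Since $\omega_u$ is nonincreasing,

$$\#_{1-\theta_u}(g_u(W^u))\le\#_{64\tau_u}(W^u)\le k+a_u^2.$$

If $\theta_u>0$ and $4a_u^2/\theta_u^2<K$, it follows that

$$\operatorname{rank}W^{u+1}\le k+\#_{\theta_u\tau_u}(R^u)+k+a_u^2\le2k+5a_u^2/\theta_u^2.\tag{3.5}$$

Let $t$ be the largest index with $\sum_{u=t}^s\theta_u^2\ge1$, or $t=0$ if there is none. In either case this sum is at most $2$. So (2.6) gives $\sum_{u=t}^sa_u^2\le C_1kL$ with an absolute $C_1$. Take $C_0=2+9C_1$.

If there is no such index, summing (3.4) from $W^0=0$ gives $\operatorname{rank}W^{s+1}\le4C_1kL$. Otherwise some $u\in[t,s]$ has $\theta_u>0$ and $a_u^2/\theta_u^2\le C_1kL$. Apply (3.5) at this index and (3.4) at the later ones. This gives $\operatorname{rank}W^{s+1}\le2k+9C_1kL\le K$. The error bound follows from Proposition 2.2. ∎

Stopping by the discrepancy principle requires no knowledge of $k$.

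**Corollary 3.1.** *There is an absolute $C_2$ such that, under the assumptions of either theorem and for $\nu>0$, the first iterate with $\|\mathcal AW^s-\mathbf b\|\le C_2\nu$ has $s\le s_\nu$ and $\|W^s-X_0\|\le C\nu$.*

PROOF. At $s=s_\nu$ the error is at most $C\nu$, so the upper RIP bound shows that the test is passed. At the first index that passes it, the rank is at most $K$, and the lower RIP bound applies. ∎

**Remark 1.** For fixed $L$, the RIP hypothesis holds with high probability for $O(k\log(ep/k))$ Gaussian measurements of a vector [5], or $O(k(n_1+n_2))$ Gaussian measurements of a matrix [2]. It does not hold for incomplete entrywise sampling.

**Remark 2.** If all $\theta_u\ge\theta>0$, then (3.5) alone closes the induction with $K=Ck/\theta^2$, whatever $L$ is. Slow schedules are thus harmless for the unit-step method with the $\ell_1$ norm or a mildly concave penalty.

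## 4. A Counterexample for Slow Continuation

**Theorem 4.1.** *Let $\delta\in(0,1/4]$, $k\ge k_0(\delta)$, $L\ge k^2$ and $\alpha\ge k^8$. Use the PF with $N=1$, $\tau_0=3$ and $\beta=1-\eta/L$. There is $\rho_0=\rho_0(\delta,k,L,\alpha)$ with the following property. For every $\eta\in(0,1]$ there are a matrix $A$ and a $k$-sparse $\mathbf x_0$, with $\mathbf y=A\mathbf x_0$ and $\|A^T\mathbf y\|_\infty\le\tau_0$, such that:*

*(i) $\delta_K\le\delta$ for all $K\le c\delta^3k\log^2k$;*

*(ii) the iteration (2.3) with $E^s=0$ converges to a strict local minimizer $\bar{\mathbf x}\ne\mathbf x_0$ of (1.3);*

*(iii) if $\rho=1/\eta\ge\rho_0$, the ADMM iterates $\mathbf w^s$ also converge to $\bar{\mathbf x}$.*

For large $k$, part (i) implies the RIP hypotheses of Sect. 3 at bounded duration. On the same instance, the unit-step method with $N=1$ and $\beta=1/2$ therefore recovers $\mathbf x_0$. After enlarging $\rho_0$, so does the ADMM with the same $\rho$ and duration $20$.

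A slow schedule admits the true entries one at a time. The gradient of a wrong entry then runs through the partial sums of a row of $A^TA$. We make these sums logarithmically large with the Hilbert matrix, as in Menshov's example for orthogonal series [11]. Each wrong entry is tuned to become barely positive and then to track an unstable equilibrium, like a canard in slow–fast dynamics [1]. Finally the wrong entries grow together and fit the remaining data.

### 4.1. Parameter Settings

Put $\mu=\delta/3$, and let $m$ be the largest multiple of $4$ with $m+2\le k$. In this section $m$ is large, and the constants in $O(\cdot)$ depend only on $\mu$. Set

$$J=\Big\lfloor\Big(\frac{\mu\log m}{8\pi}\Big)^2\Big\rfloor,\qquad\kappa=\frac\mu{2\pi\sqrt J},\qquad\epsilon=m^{-5}.$$

Then $\kappa\log m\ge4$ and $\omega(\epsilon/2)\le\epsilon$.

The coordinates consist of $P=\{0,\dots,m\}$, one further coordinate $*$, and a set $Q$. The set $Q$ has $J$ coordinates of each integer *type* $i\in(m/4,m/2]$. Thus $|Q|=mJ/4$ and $p\le m^2$. The signal has entries $\xi_l=2-l/m$ on $P$, entry $1/m$ at $*$, and zeros on $Q$.

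For parameters $\boldsymbol\chi\in[0,1]^Q$, define

$$B'_{jl}=\frac{\kappa\chi_j}{(l-i+\frac12)\,\xi_l}\qquad(j\in Q\text{ of type }i,\ 1\le l\le m).$$

The Toeplitz matrix $(1/(l-i+\frac12))$ has a symbol of modulus $\pi$, so $\|B'\|_{op}\le\mu/2$. Let $\mathbf q\in\mathbb R^Q$ be the unit vector with equal positive entries, and put $M=\mu^2I-B'B'^T$. Adjoin $M\mathbf q/\sqrt{\mathbf q^TM\mathbf q}$ to $B'$ as column $0$. The resulting matrix $B$ is continuous in $\boldsymbol\chi$, and

$$\|B\|_{op}\le\mu,\qquad BB^T\mathbf q=\mu^2\mathbf q.\tag{4.1}$$

The norm bound follows from Cauchy–Schwarz for the form $M$.

Let $\Pi$ be the orthogonal projection onto the hyperplane with unit normal $(\sqrt{1-\mu}\,\mathbf q,-\sqrt\mu)$. Define a matrix with $p-1$ rows by

$$A\mathbf x=\big(\mathbf x_P+B^T\mathbf x_Q,\ \Pi(\mathbf x_Q,x_*)\big).$$

Expanding $\|A\mathbf x\|^2$ gives $\|A\|_{op}^2\le1+2\mu$ and $\delta_K\le2\mu+K/|Q|$. Taking $K\le\mu|Q|$ proves (i) for every $\boldsymbol\chi$.

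Put $\gamma=\sqrt{\mu(1-\mu)}/m$. If $w_*=0$ and $\|\mathbf w_Q\|_\infty\le\epsilon$, the vector $G=A^T(\mathbf y-A\mathbf w)$ satisfies

$$G_P=\boldsymbol\xi-\mathbf w_P,\qquad G_Q=B(\boldsymbol\xi-\mathbf w_P)+\gamma\mathbf q,\qquad G_*=\frac{1-\mu}m,\tag{4.2}$$

up to an error of norm $O(m^{-4})$. Each entry of $\gamma\mathbf q$ is at least $\sqrt{\mu(1-\mu)}\,m^{-2}$.

Finally, let $S_i(t)=\sum_{l=t}^m1/(l-i+\frac12)$ for $1\le t\le m+1$. Cancelling each negative term against its opposite shows that, for every type $i$,

$$S_i(t)\ge0,\qquad S_i(1)\le2,\qquad S_i(i)\ge\log m.\tag{4.3}$$

In particular $\|A^T\mathbf y\|_\infty\le3$.

### 4.2. Proof of Failure

We now prove (ii) and (iii). Each iteration counts as time $\eta$. Let $s_l$ be the first index with $\tau_s\le\xi_l-1/(3m)$, and let $s_l'$ be the first with $\tau_s\le\xi_l-2/(3m)$. One step lowers $\tau_s$ by at most $3\eta/m^2$, so $\eta(s_l'-s_l)\ge m/10$. Put $T=s_m'$. Then $0.9\le\tau_T\le1$ and $\eta T\le2L$.

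Up to step $T$, we first study an *auxiliary iteration*. It is (2.3) with $E^s=0$, except that $w_*$ is held at zero and $\mathbf w_Q$ is clipped to $[-\epsilon,\epsilon]$ when $G^s$ is evaluated. Thus (4.2) always applies.

*Step 1: the entries in $P$ are fitted in order.* By (2.4) and (4.2), we always have $0\le w_l^s\le\xi_l+O(m^{-4})$. The entries of $P$ after $l$ remain zero through step $s_l'$, because their gradients are below the threshold.

From step $s_l$, the entry $w_l$ gains at least $\eta/(4m)$ per step until it reaches $\epsilon$. This takes time at most $2$. It then stays above $\epsilon$, and

$$\xi_l-w_l^{s+1}=(1-\eta)(\xi_l-w_l^s)+\eta\,O(m^{-4}).$$

Hence $w_l^s=\xi_l+O(m^{-4})$ from the midpoint of $[s_l,s_l']$ onward.

*Step 2: tuning the entries in $Q$.* Let $j\in Q$ have type $i$. For $s\le s_0'$, (4.2) and (4.3) give $|G_j^s|<1/2$, so $w_j^s=0$. For $s_{l-1}'\le s\le s_l'$, Step 1 gives some $\vartheta\in[0,1]$ with

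$$G_j^s=\kappa\chi_j[\vartheta S_i(l)+(1-\vartheta)S_i(l+1)]+\gamma q_j+O(m^{-3})\ge\tfrac12\gamma q_j.$$

So $w_j^s\ge0$. Since $\tau_s\omega(\epsilon)\le3\epsilon<\gamma q_j/2$, the entry increases strictly whenever it is at least $\epsilon$.

If $\chi_j=0$, its gradient stays below the threshold, and $w_j^T=0$. If $\chi_j=1$, then $G_j^s\ge4-O(m^{-3})$ during the second half of $[s_{i-1},s_{i-1}']$, while $\tau_s\le3$. The entry then passes $\epsilon$, so $w_j^T>\epsilon$. Both conclusions hold for all values of the other parameters.

The Poincaré–Miranda theorem [12] states that a continuous map $[0,1]^Q\to\mathbb R^Q$ has a zero if each component has opposite signs on the corresponding pair of faces. We can therefore fix $\boldsymbol\chi$ so that

$$w_j^T=\epsilon\qquad\text{for all }j\in Q.$$

No entry in $Q$ exceeded $\epsilon$ earlier, since it could not have come back. So the clipping never acted. Also $|G_*^s|<\tau_s$ throughout. The auxiliary trajectory is therefore the true trajectory of (2.3).

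*Step 3: convergence to a wrong solution.* Define

$$\bar x_*=0,\qquad\bar{\mathbf x}_Q=\frac1m\sqrt{\frac{1-\mu}\mu}\,\mathbf q,\qquad\bar{\mathbf x}_P=\boldsymbol\xi-B^T\bar{\mathbf x}_Q.$$

Then $A\bar{\mathbf x}=\mathbf y$. Put $\Omega=P\cup Q$ and $\Gamma=A_\Omega^TA_\Omega$. The bound

$$\|A_\Omega\mathbf x\|^2\ge\|\mathbf x_P+B^T\mathbf x_Q\|^2+\mu\|\mathbf x_Q\|^2$$

places the spectrum of $\Gamma$ in $[\mu/2,1+2\mu]$. Hence $\|I-\eta\Gamma\|_{op}\le1-\eta\mu/2$.

For later use, we allow $\mathbf w_\Omega^T$ to be perturbed by at most $\epsilon/2$ in norm, and we allow errors $\|E^s\|\le\epsilon\tau_s$. We claim that, for all $s\ge T$,

$$w_*^s=0,\qquad\|\mathbf w^s-\bar{\mathbf x}\|\le\tau_s/8,\qquad w_j^s\ge\epsilon/2\quad(j\in Q).\tag{4.4}$$

This holds at $T$, where the distance is $O(1/m)$. Assume it up to $s$. Then the entries in $P$ are at least $1/2$, and $\|G^s\|\le\tau_s/4$. Hence $w_*^{s+1}=0$, and $\mathbf w_\Omega^{s+1}$ is the positive part of

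$$\mathbf w_\Omega^s+\eta\Gamma(\bar{\mathbf x}-\mathbf w^s)_\Omega+\eta\mathbf f^s,\qquad\|\mathbf f^s\|=O(m^{-4})\tau_s.\tag{4.5}$$

The distance of (4.5) from $\bar{\mathbf x}_\Omega$ is at most

$$(1-\eta\mu/2)\tau_s/8+\eta\,O(m^{-4})\tau_s\le\tau_{s+1}/8.$$

Its entries in $P$ are therefore positive.

To bound its entries in $Q$, compare with the linear recursion (4.5) with $\mathbf f^s=0$, started at $\tilde{\mathbf w}^T=(\boldsymbol\xi,0)$. By (4.1),

$$\Gamma(\bar{\mathbf x}_\Omega-\tilde{\mathbf w}^u)=(-\zeta_uB^T\mathbf q,\ \gamma_u\mathbf q),$$

where $\zeta_T=0$, $\gamma_T=\gamma$, and

$$\zeta_{u+1}=(1-\eta)\zeta_u+\eta\gamma_u,\qquad\gamma_{u+1}=(1-\eta\mu-\eta\mu^2)\gamma_u+\eta\mu^2\zeta_u.$$

Both sequences are nonnegative, and $\gamma_u\ge\gamma/2$ for $\eta(u-T)\le1$. Put $h=\min\{1,\eta(s+1-T)\}$. Each $\tilde w_j$ with $j\in Q$ gains at least $h\gamma q_j/2$ between steps $T$ and $s+1$.

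By contraction, the difference between the two recursions stays $O(m^{-3})$, and its increments are $\eta\,O(m^{-3})$. Their total gains thus differ by $h\,O(m^{-3})$, which is less than $h\gamma q_j/2$. So each entry of (4.5) in $Q$ is at least $w_j^T\ge\epsilon/2$. Taking the positive part changes nothing, and (4.4) follows. In particular $\mathbf w^s\to\bar{\mathbf x}$.

The feasible set of (1.3) is the line through $\bar{\mathbf x}$ and $\mathbf x_0$. At $\bar{\mathbf x}$, the derivatives of $\Phi$ in the directions $\pm(\mathbf x_0-\bar{\mathbf x})$ are at least

$$\alpha\big(1/m-\epsilon\|\mathbf x_0-\bar{\mathbf x}\|_1\big)>0.$$

Hence $\bar{\mathbf x}$ is a strict local minimizer. This proves (ii).

*Step 4: the ADMM.* We show by induction that $\|E^s\|\le\epsilon\tau_s$, that the ADMM iterates stay within $\epsilon/2$ of the trajectory of Step 2 up to $T$, and that they satisfy (4.4) afterwards.

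As long as these statements hold, $\|G^s\|\le m\tau_s$ and $w_*^s=0$. By (3.2), Proposition 2.1 applies with $V=4m$ and gives $\|E^s\|\le Cm\alpha\tau_s/\rho$. The error-free update (2.3) is $(1+8\alpha\eta)$-Lipschitz. Since $\eta T\le2L$, the deviation up to step $T$ is at most $CLm\alpha e^{16\alpha L}/\rho$.

For large $\rho_0$, these two bounds are at most $\epsilon\tau_s$ and $\epsilon/2$, respectively. Step 3 continues the induction beyond $T$. This proves (iii). ∎

## 5. Conclusion

For the linearized continuation methods studied here, a bound on the duration of the schedule replaces the usual bound on concavity. At fixed duration, they recover the signal under an RIP of order $O(k)$. For a strongly concave PF, slowing the schedule can destroy exact recovery.

Three limits remain. The RIP order $O(Lk)$ is sufficient, while Theorem 4.1 with $L=k^2$ forces only order $k\log^2L$, so the exact dependence on $L$ is open. The counterexample is tuned to the parameters of the algorithm and says nothing about typical random matrices. For matrices, we have treated the unit-step method but not the ADMM.

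## Appendix

**(A) PROOF OF PROPOSITION 2.1.** Put $\mathbf d^u=\rho(\mathbf x^u-\mathbf w^u)$, and set $\mathbf x^{-1}=\mathbf w^{-1}=0$ and $\tau_{-1}=\tau_0$. From (2.5) and the initialization,

$$\mathbf z^u=A^T(\mathbf y-A\mathbf x^u)+\tau_{u-1}g(\mathbf x^{u-1}),\qquad\mathbf d^{u+1}=\mathbf z^{u+1}-\mathbf z^u.$$

So (2.3) holds with

$$E^u=(I-\eta A^TA)\mathbf d^u+\tau_{u-1}g(\mathbf x^{u-1})-\tau_ug(\mathbf w^u),\tag{A.1}$$

and we also have

$$(I+\eta A^TA)\mathbf d^{u+1}=-A^TA(\mathbf w^{u+1}-\mathbf w^u-\eta\mathbf d^u)+\tau_ug(\mathbf x^u)-\tau_{u-1}g(\mathbf x^{u-1}).\tag{A.2}$$

Suppose that $\|\mathbf d^i\|\le V\tau_i$ for $i\le u$, as holds for $u=0$. Since $g$ is $2\alpha$-Lipschitz and $\eta\Lambda_0\le c$, the hypotheses give

$$\|g(\mathbf x^{u-1})\|\le2V,\qquad\|\mathbf x^u-\mathbf x^{u-1}\|+\|\mathbf w^u-\mathbf x^{u-1}\|\le C\eta V\tau_u.$$

Moreover $0\le\tau_{u-1}-\tau_u\le\eta\tau_u$. For $u<s$, (A.2) therefore gives

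$$\|\mathbf d^{u+1}\|\le C\eta\Lambda_{u+1}V\tau_{u+1}\le V\tau_{u+1}$$

when $c$ is small. This closes the induction. Substituting these bounds in (A.1) at $u=s$ proves the proposition. ∎

**(B) PROOF OF PROPOSITION 2.2.** Let $\sigma_i$ be the singular values of $X_0$. Let $\bar X^u$ have the same singular vectors as $X_0$, with singular values $\min\{\sigma_i,\,2(\sigma_i-64\tau_u)_+\}$. Put

$$\ell_u^2=\tau_u^{-2}\Big(\nu^2+\sum_{\sigma_i<128\tau_u}\sigma_i^2\Big).$$

Applying (2.2) to each term, at the last index where it occurs, gives

$$\ell_u^2\le Ck\quad(u\le s),\qquad\eta\sum_{u\le s}\ell_u^2\le CkL.\tag{B.1}$$

Between $\bar X^u$ and $\bar X^{u+1}$, only components with $32\tau_u<\sigma_i<128\tau_u$ change, each by at most $64\eta\tau_u$. Hence

$$\|X_0-\bar X^u\|\le\tau_u\ell_u,\qquad\|\bar X^{u+1}-\bar X^u\|\le2\eta\tau_u\ell_u.\tag{B.2}$$

Put $d_u=\|W^u-\bar X^u\|/\tau_u$. Fix $u<s$ and drop it from the notation. Let $\bar X=U\Sigma V^T$ be a compact singular value decomposition, and put $\mathcal PZ=Z-(I-UU^T)Z(I-VV^T)$. We claim that

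$$\|\mathcal Pg(W)-UV^T\|\le\sqrt2\Big(\theta\sqrt k+\frac\ell{32}+\frac d{32}\Big).\tag{B.3}$$

Consider the symmetric dilations $\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$ of $\bar X$ and $W$. Let $(\lambda_i,\mathbf p_i)$ be orthonormal eigenpairs of the first with $\lambda_i\ne0$, and let $(\lambda_j',\mathbf p_j')$ be a full orthonormal eigensystem of the second. Since $\|\mathcal PZ\|^2\le\|U^TZ\|^2+\|ZV\|^2$, the square of the left side of (B.3) is at most

$$\sum_{i,j}\big(g(\lambda_j')-\operatorname{sign}\lambda_i\big)^2\langle\mathbf p_i,\mathbf p_j'\rangle^2.$$

There are at most $2k$ indices $i$. At most $2\ell^2/64^2$ of them have $|\lambda_i|<128\tau$, and for these we bound the difference by $2$. For the others,

$$|g(\lambda_j')-\operatorname{sign}\lambda_i|\le\theta+\frac{|\lambda_j'-\lambda_i|}{32\tau},$$

as one sees by distinguishing whether $|\lambda_j'-\lambda_i|\le64\tau$. Also $\sum_{i,j}(\lambda_j'-\lambda_i)^2\langle\mathbf p_i,\mathbf p_j'\rangle^2\le2\|W-\bar X\|^2$. Minkowski's inequality now gives (B.3).

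Because $\|g(W)\|_{op}\le1$, the matrix $Y=UV^T+g(W)-\mathcal Pg(W)$ is a subgradient of the nuclear norm at $\bar X$. So $\bar X=\mathcal D_{\eta\tau}(\bar X+\eta\tau Y)$. Let $Z=W^{u+1}-\bar X$. Firm nonexpansiveness of $\mathcal D_{\eta\tau}$ gives

$$\|Z\|^2\le\Big\langle Z,\ (1-\eta)(W-\bar X)+\eta\big[X_0-\bar X+R+E+\tau(\mathcal Pg(W)-UV^T)\big]\Big\rangle.$$

The rank of $Z$ is at most $2K$. Put $f_u=\theta_u\sqrt k+\ell_u+\|E^u\|/\tau_u$. By (1.5), (B.2) and (B.3),

$$\|Z\|\le\tau_u\big[(1-0.7\eta)d_u+C\eta f_u\big].$$

Using (B.2) again and $\tau_{u+1}\ge(1-\eta/2)\tau_u$, we obtain

$$d_{u+1}\le(1-\eta/5)d_u+C\eta f_u.\tag{B.4}$$

At the start,

$$\tfrac34\|X_0\|^2\le\langle\mathcal AX_0,\mathbf b-\mathbf e\rangle\le\|X_0\|\big(\sqrt k\,\tau_0+\tfrac98\nu\big),$$

so $d_0\le C\sqrt k$. Since $f_u\le C\sqrt k$, (B.4) gives $d_u\le C\sqrt k$ for all $u\le s$. By convexity of the square, (B.4) also gives $d_{u+1}^2\le(1-\eta/5)d_u^2+C\eta f_u^2$. Summing,

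$$\eta\sum_{u=t}^sd_u^2\le5d_t^2+C\eta\sum_{u=t}^{s-1}f_u^2.$$

Both assertions now follow from $a_u\le d_u+2\ell_u$ and (B.1). ∎
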